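\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{A\!\!}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nT}[1]{\|#1\|_T}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sP}{\mathsf P}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fD}{\mathfrak D}
\newcommand{\hF}{\widehat F}

\title{LQ Mean Field Games of Stochastic Waves on Closed Manifolds:\\
A Geometric Control Condition for Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies linear-quadratic (LQ) mean field games on long horizons. Each agent obeys a wave equation on a closed Riemannian manifold, with a control in the drift and a noise of intensity $\kappa$ that multiplies the velocity. The noise reflects waves, so the classical geometric control condition no longer ensures stabilizability. We identify its replacement: every geodesic meets the control region, and $\int\kappa<4$ along every geodesic segment that avoids this region. We first show that the solution of the operator Riccati equation has a symbol, which solves a kinetic equation. We deduce that the new condition is necessary for mean-square stabilizability. It is sufficient if finitely many low modes can also be actuated, a proviso that cannot be dropped in general. For an actuator with dense range we compute the optimal exponential rate $\mu_*$ exactly. We then consider the $N$-player game with such an actuator, a strongly monotone cost coupling, and a small coupling in the drift and volatility. Under the condition, the limiting game has a unique equilibrium on every horizon. It yields an $O(1/N)$-Nash equilibrium uniformly in the horizon (per unit time if there is additive noise). If the condition fails, the worst-case error of the mean field approximation is unbounded in the horizon, already for uncoupled dynamics without additive noise. In that model, if $\mu_*>0$, the approximation breaks down at the horizon $(1+o(1))\mu_*^{-1}\log N$.
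\end{abstract}

\section{Introduction}

Mean field game (MFG) theory replaces a game among many similar agents by a control problem for one agent and a consistency condition. The solution provides approximate Nash strategies for the finite population \cite{HCM,LL}. In the linear-quadratic (LQ) case these strategies are built from a Riccati equation (see e.g.\ \cite{BSYY}).

When the state of an agent is a field or a history, it lies in a Hilbert space. Liu and Firoozi \cite{LF} developed LQ MFGs in this setting, for a general $C_0$-semigroup and multiplicative noise. They obtain the equilibrium from a contraction condition, valid on short horizons, and prove an $\epsilon$-Nash property. Their bound on the Riccati operator grows exponentially with the horizon $T$. Monotonicity conditions give well-posedness on any fixed horizon \cite{FGG,LF2}, and nonlinear models are treated in \cite{SW}. These works leave open whether a population of a given size stays close to its mean field as $T$ grows. Estimates that are uniform in time are known for finite-dimensional LQ models (see e.g.\ \cite{BJ} for mean field control). For a stochastic partial differential equation, one must first decide whether the Riccati operator stays bounded.

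For a single deterministic wave equation, this is decided by the geometric control condition (GCC): every geodesic must meet the control region \cite{RT,BLR}. Lebeau \cite{Leb} computed the decay rate of damped waves from averages along geodesics and the spectrum. The control Gramian is described as a pseudodifferential operator in \cite{DL,CLW}. In the stochastic case, operator Riccati equations are studied in \cite{Ich,Tes,HT}, and it is classical that strong multiplicative noise can prevent stabilization in finite dimensions \cite{WW}. Controllability of stochastic waves has been obtained by Carleman estimates, with further controls in the diffusion and with geometric hypotheses stronger than the GCC \cite{LZ}. We know of no earlier sharp geometric condition for stabilizing a stochastic wave equation through its drift.

The goal of this paper is to find such a condition and to apply it to the game. An isolated agent obeys
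\begin{equation}\label{wave}
d\dot w=(\Delta w+Vw+bu^1+B_0u^0)\,dt+\sum_j(d_j\dot w+c_jw)\,d\beta_j
\end{equation}
on a closed manifold. The control region is $\omega=\{b\ne0\}$, the auxiliary actuator $B_0$ is compact and may vanish, and $\kappa=\sum_jd_j^2$. The \emph{stochastic geometric control condition} (SGCC) requires the GCC together with
\[
\int_\gamma\kappa\,ds<4\qquad\text{for every geodesic segment $\gamma$ that avoids $\omega$.}
\]
The constant has a heuristic explanation. Half of the energy of a wave is kinetic, so the noise creates new energy at the rate $\kappa/2$. Half of the new energy leaves in each direction along the geodesic. A unit of energy created on a maximal segment $\gamma$ therefore creates $\frac14\int_\gamma\kappa$ further units before it reaches $\omega$. The contributions are as follows.
\begin{itemize}
\item[(i)] The Riccati operator is a norm limit of pseudodifferential operators of order zero. Its symbol solves a kinetic Riccati equation that couples the two directions on each geodesic (Theorem \ref{symbol}).
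\item[(ii)] The SGCC is necessary for mean-square stabilizability. It is sufficient if the closure of the range of the actuator contains a certain finite number of eigenfunctions of $\Delta$. If the range is dense, the optimal exponential rate is a number $\mu_*$ determined by $\omega$, $\kappa$ and the geodesics (Theorem \ref{main}). Some hypothesis on low modes is needed (Proposition \ref{low}).
\item[(iii)] Suppose that the SGCC holds, the actuator has dense range, the cost coupling is strongly monotone, and the coupling in the dynamics is below a threshold independent of $T$. Then there is a unique equilibrium for every $T$. The squared mean field error and the Nash error are $O(1/N)$ uniformly in $T$, per unit time if there is additive noise (Theorems \ref{nash} and \ref{eps}).
\item[(iv)] For the same game with uncoupled dynamics and no additive noise, the SGCC is also necessary for a uniform bound on the mean field error. If $\mu_*>0$, the worst squared error over normalized initial laws is $e^{(\mu_*+o(1))T}/N$. So is the worst Nash error, under the GCC and for a nonzero scalar cost coupling (Theorem \ref{break}).
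\end{itemize}
We do not treat boundaries or control-dependent noise. The use of Egorov's theorem with averaging in time follows \cite{Leb,DL,CLW}. Kinetic equations for wave energy are familiar from random media \cite{RPK}. The random motion that arises here is the telegraph process \cite{Kac}, and we analyze it as one does the rod model of neutron transport \cite{Wing}.

Section \ref{sec2} collects the control-theoretic and microlocal preliminaries. Section \ref{sec3} proves (i) and (ii), and Section \ref{sec4} proves (iii) and (iv). Section \ref{sec5} contains an explicit example and an extension.

\section{Preliminaries in Stochastic Control and Microlocal Analysis}\label{sec2}

\subsection{Notations and Basic Definitions}

Let $X$ be a smooth compact connected Riemannian manifold without boundary, and let $L^2=L^2(X;\mathbb R)$. Set $\Lambda=(1-\Delta)^{1/2}$ and $\sQ_\ell=\mathbf 1_{[0,\ell]}(\Lambda)$, a projection of finite rank. The state space is $H=L^2\times L^2$, on which functions of $\Lambda$ act componentwise. Define $\jmath:L^2\to H$ by $\jmath f=(0,f)$.

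We identify the cosphere bundle with the unit tangent bundle $SX$ and denote the geodesic flow by $\varphi_t$. For a function $f$ on $SX$ we write $\check f(p,v)=f(p,-v)$. Functions on $X$ are also regarded as functions on $SX$.

The $\beta_j$ are independent real Brownian motions. Controls are progressively measurable and square integrable, and solutions are mild \cite{DZ}. For processes we write $(x,y)_T=\E\int_0^T\ip xy\,dt$ and $\nT x^2=(x,x)_T$. For a sequence $g=(g_j)$ we put $\nT g^2=\sum_j\nT{g_j}^2$. Positive constants $c,C$ may change from line to line. They never depend on $T$, on the number of agents, or on the initial data.

\subsection{Controlled Stochastic Wave Equations}

The control in \eqref{wave} is $u=(u^1,u^0)\in U=L^2\times U_0$, where $U_0$ is a separable Hilbert space. The actuator is $\mathcal Bu=bu^1+B_0u^0$. The first assumption below is always in force. The second is imposed only where stated.

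\begin{assumption}\label{A1}
The functions $V,b,d_j,c_j$ are real and continuous on $X$, $\sum_j(\|d_j\|_\infty^2+\|c_j\|_\infty^2)<\infty$, and $B_0:U_0\to L^2$ is compact.
\end{assumption}

\begin{assumption}\label{A2}
The range of $\mathcal B$ is dense in $L^2$.
\end{assumption}

For example, A\ref{A2} holds if $B_0=e^{\Delta}$, or if $b\neq0$ almost everywhere. We set
\[
\omega=\{b\ne0\},\qquad \kappa=\sum_jd_j^2,\qquad k=\kappa/4 .
\]
With $x=(\Lambda w,\dot w)$, equation \eqref{wave} reads $dx=(Ax+Bu)dt+\sum_jD_jx\,d\beta_j$, where
\begin{gather*}
A=A_0+\jmath K,\qquad A_0=J\Lambda,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\jmath\mathcal B,\\
Kx=(1+V)\Lambda^{-1}x^1,\qquad D_jx=\jmath(d_jx^2+c_j\Lambda^{-1}x^1).
\end{gather*}
The operator $K$ is compact and $e^{tA_0}$ is a unitary group. Write $\alpha_tP=e^{-tA_0}Pe^{tA_0}$.

We shall meet several operator equations of the form
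\begin{equation}\label{op}
\begin{aligned}
\dot P&=A_0^*P+PA_0+\mathcal R(s,P),\\
\mathcal R(s,P)&=Y(s)^*P+PY(s)+\sum_jD_j^*PD_j-PZP+M(s).
\end{aligned}
\end{equation}
Here $Y$ and $M$ are norm continuous, and $Z$, $M(s)$, $P(0)$ are bounded and nonnegative. A solution is a strongly continuous function satisfying \eqref{op} as quadratic forms on $\mathcal D(A_0)$, or equivalently
\begin{equation}\label{mild}
P(s)=\alpha_sP(0)+\int_0^s\alpha_{s-r}\mathcal R(r,P(r))\,dr .
\end{equation}
We use the following standard facts \cite{Ich,HT}; see also \cite[Section 4.2.2]{LF}. Equation \eqref{op} has a unique global solution, which is nonnegative. It\^o's formula may be applied to the associated quadratic forms along mild solutions, by Yosida approximation. In particular, if $Z=0$ and $dx=(A_0+Y(T-t))x\,dt+\sum_jD_jx\,d\beta_j$ with $x(0)=\xi\in H$, then
\begin{equation}\label{lyap}
\ip{P(T)\xi}\xi=\E\ip{P(0)x(T)}{x(T)}+\E\int_0^T\ip{M(T-t)x}x\,dt .
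\end{equation}

For $\mu\in\mathbb R$, the \emph{Riccati operator} $\Pi_\mu$ is the solution of \eqref{op} with
\[
Y=\jmath K-\mu/2,\qquad Z=BB^*,\qquad M=I,\qquad P(0)=0,
\]
and we put $\Pi=\Pi_0$. Along a trajectory on $[0,T]$ it is always evaluated at $T-t$. If
\begin{equation}\label{forced}
dx=\big((A-\mu/2)x+Bu+f\big)dt+\sum_j(D_jx+g_j)\,d\beta_j,\qquad x(0)=\xi,
\end{equation}
with adapted square-integrable data, then It\^o's formula gives
\begin{equation}\label{square}
\begin{aligned}
\nT x^2+\nT u^2={}&\E\ip{\Pi_\mu(T)\xi}\xi+\nT{u+B^*\Pi_\mu x}^2\\
&+2(\Pi_\mu f,x)_T+\sum_j(\Pi_\mu g_j,2D_jx+g_j)_T .
\end{aligned}
\end{equation}
Thus $\ip{\Pi_\mu(T)\xi}\xi$ is the minimum of $\E\int_0^Te^{-\mu t}(|x|^2+|u|^2)dt$ over solutions of \eqref{wave} starting from $\xi$.

\begin{definition}[Attainable Rate]
The rate $\mu$ is attainable if $\sup_T\|\Pi_\mu(T)\|<\infty$. Equation \eqref{wave} is mean-square stabilizable if the rate $0$ is attainable.
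\end{definition}

Equivalently, every initial state admits a control with $\E\int_0^\infty e^{-\mu t}(|x|^2+|u|^2)dt<\infty$. One implication follows by taking a weak limit of optimal controls, and the other from the uniform boundedness principle.

\begin{lemma}[Closed-Loop Estimate]\label{closed}
If $\mu$ is attainable, the solution of \eqref{forced} with $u=-B^*\Pi_\mu x$ satisfies
\[
\nT x^2+\nT u^2\le C\big(\E|\xi|^2+\nT f^2+\nT g^2\big).
\]
\end{lemma}
\begin{proof}
Apply Young's inequality to the last two terms of \eqref{square}.
\end{proof}

\subsection{Operators and Their Symbols}

Operators are extended to the complexification of $H$. Let $\fA$ be the norm closure of the $2\times2$ matrices of classical pseudodifferential operators of order zero. We use two published results.
\begin{itemize}
\item $\fA$ is a $C^*$-algebra containing the compact operators. The principal symbol extends to a $*$-homomorphism $\fA\to C(SX;\mathbb C^{2\times2})$ whose kernel is the set of compact operators \cite{See}.
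\item If $Y$ is classical of order zero with principal symbol $y$, then $[\Lambda,Y]$ is bounded. Moreover, $e^{it\Lambda}Ye^{-it\Lambda}$ is classical of order zero with principal symbol $y\circ\varphi_t$ (Egorov's theorem \cite{Tay}).
\end{itemize}
The matrices $\sP_\pm=\frac12(I\mp iJ)$ are orthogonal projections, and $e^{tA_0}=e^{it\Lambda}\sP_++e^{-it\Lambda}\sP_-$. Set $Y^\natural=\sP_+Y\sP_++\sP_-Y\sP_-$. For $f\in C(SX)$ we write
\[
P\sim f\qquad\text{if $P\in\fA$ has the symbol }\check f\,\sP_++f\,\sP_- .
\]
These operators form a $C^*$-algebra $\fD$, and $P\mapsto f$ is a $*$-homomorphism on $\fD$ with the compact operators as kernel. In particular $\|f\|_\infty\le\|P\|$. We also call $f$ the symbol of $P$.

Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Put $\chi_\ell=I-\psi(\Lambda/\ell)$.

\begin{lemma}[Symbol Calculus]\label{calc}
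Let $P\sim f$.
\begin{itemize}
\item[(i)] $\alpha_tP\sim f\circ\varphi_t$, and $t\mapsto\alpha_tP$ is norm continuous.
\item[(ii)] If $Y:[t_1,t_2]\to\fA$ is norm continuous, then $\int_{t_1}^{t_2}\alpha_t\big(Y(t)-Y(t)^\natural\big)dt$ is compact.
\item[(iii)] For $Y\in\fA$, the operators $(PY)^\natural-PY^\natural$ and $(YP)^\natural-Y^\natural P$ are compact. Furthermore,
\[
(BB^*)^\natural\sim\tfrac12b^2,\qquad(\jmath b^2\jmath^*)^\natural\sim\tfrac12b^2,\qquad\Big(\sum_jD_j^*PD_j\Big)^\natural\sim k(f+\check f).
\]
\item[(iv)] If $P\ge0$, then $\chi_\ell P\chi_\ell\le P+o(1)I$ as $\ell\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
For classical $Y$, the boundedness of $[\Lambda,Y]$ gives
\begin{equation}\label{lip}
\|e^{it\Lambda}Ye^{-it\Lambda}-Y\|\le\|[\Lambda,Y]\|\,|t| .
\end{equation}
By density, conjugation by $e^{it\Lambda}$ preserves $\fA$, composes symbols with $\varphi_t$, and is norm continuous in $t$ on each element. For $Y\in\fA$,
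\begin{equation}\label{off}
\alpha_tY=\sum_\pm e^{\mp it\Lambda}\sP_\pm Y\sP_\pm e^{\pm it\Lambda}
+\sum_\pm\big(e^{\mp it\Lambda}\sP_\pm Y\sP_\mp e^{\pm it\Lambda}\big)e^{\mp2it\Lambda}.
\end{equation}
For $Y=P$ the operators $\sP_\pm P\sP_\mp$ are compact, so the second sum is compact and norm continuous. Reversal of direction conjugates $\varphi_{-t}$ to $\varphi_t$, and (i) follows.

For (ii), approximate the brackets in \eqref{off} uniformly by step functions of $t$. The integral of $e^{\mp2it\Lambda}$ over an interval is $\Lambda^{-1}$ times a bounded operator, and is therefore compact.

The first claim of (iii) holds because $[P,\sP_\pm]$ is compact. Direct computation gives $(\jmath\jmath^*)^\natural=\frac12I$ and $\jmath^*\sP_\pm\jmath=\frac12$. The operators $BB^*$ and $\jmath b^2\jmath^*$ have the matrix symbol $b^2\jmath\jmath^*$. The operator $D_j^*PD_j$ has the matrix symbol $\frac12d_j^2(f+\check f)\jmath\jmath^*$, and the sum over $j$ converges in norm. This proves (iii).

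Finally, \eqref{lip} and Fourier inversion for $\psi$ give $\|[\chi_\ell,Y]\|\to0$ for classical $Y$, and hence for all $Y\in\fA$. With $Y=P^{1/2}$ we obtain $\chi_\ell P\chi_\ell=P^{1/2}\chi_\ell^2P^{1/2}+o(1)$ in norm, which implies (iv).
\end{proof}

\section{Controlled Stochastic Waves on Long Horizons}\label{sec3}

\subsection{The Stochastic Geometric Control Condition}

A \emph{free segment} is a unit-speed geodesic $\gamma:[0,L]\to X\setminus\omega$, with $L\ge0$. By compactness, every complete geodesic meets $\omega$ if and only if the lengths of the free segments are bounded. This is the GCC.

\begin{definition}[SGCC]
The SGCC holds if the GCC holds and $\int_0^L\kappa(\gamma(s))\,ds<4$ for every free segment $\gamma$.
\end{definition}

Let $\rho_t$ be the Markov process on $SX$ that follows the geodesic flow and reverses its direction at the rate $k$. Define a positive semigroup on bounded Borel functions by
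\[
\mathcal S_tf(\rho)=\E_\rho\Big[f(\rho_t)\exp\Big(2\int_0^tk(\rho_r)dr\Big)\,;\ \int_0^tb^2(\rho_r)dr=0\Big],\qquad h(t,\cdot)=\mathcal S_t1 .
\]
For $t>0$, the event in this formula says that the position stays outside $\omega$ during $[0,t]$. The function $\|h(t)\|_\infty$ is submultiplicative and locally bounded, so we may define
\begin{equation}\label{mustar}
\mu_*=\lim_{t\to\infty}\frac1t\log\|h(t)\|_\infty=\inf_{t>0}\frac1t\log\|h(t)\|_\infty\in[-\infty,\infty).
\end{equation}
Here $\|\cdot\|_\infty$ is the supremum over all points of $SX$. We call a free segment \emph{$\mu$-critical} if the solution of
\begin{equation}\label{rod}
r'(s)=k(\gamma(s))-2\mu\,r(s)(1-r(s)),\qquad r(0)=0,
\end{equation}
takes the value $1$ somewhere in $[0,L]$.

\begin{proposition}[Computation of $\mu_*$]\label{geom}
If some free segment is $\mu$-critical, then $\mu_*\ge\mu$. If the GCC holds and no free segment is $\mu$-critical, then $\mu_*<\mu$. Consequently:
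\begin{itemize}
\item[(i)] $\mu_*<0$ if and only if the SGCC holds;
\item[(ii)] $\mu_*>0$ if $\int_\gamma\kappa>4$ for some free segment;
\item[(iii)] $\mu_*>-\infty$ if $\int_\gamma\kappa>0$ for some free segment.
\end{itemize}
\end{proposition}
\begin{proof}
The process stays on one geodesic $\gamma$. We describe it by its arc-length coordinate $s$ and its direction $\pm$. Let $r$ solve the differential equation in \eqref{rod} on $[0,L]$, with any initial value, and set
\[
\Sigma(s)=\exp\Big(\mu\int_0^s(1-2r)\Big),\qquad f_+=(1-r)\Sigma,\qquad f_-=r\Sigma .
\]
Differentiation gives $\pm f_\pm'+k(f_++f_-)=\mu f_\pm$. Hence
\begin{equation}\label{mart}
\exp\Big(-\mu t+2\int_0^tk(\rho_\tau)\,d\tau\Big)f(\rho_t),
\end{equation}
stopped when the coordinate leaves $[0,L]$, is a martingale.

Suppose that $\gamma$ is $\mu$-critical, and shorten it so that $r(L)=1$. Then $f_+(L)=f_-(0)=0$, so \eqref{mart} vanishes on exit. Starting from $(0,+)$, where $f=1$, we obtain $e^{\mu t}\le\|f\|_\infty\|h(t)\|_\infty$. Thus $\mu_*\ge\mu$.

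Now suppose that the GCC holds and that no free segment is $\mu$-critical. Parametrized by initial vector and length, the free segments form a compact set. On each of them the solution of \eqref{rod} stays in $[0,1)$, so it stays uniformly away from $1$. Replace $\mu$ by $\mu-\epsilon$ and the initial value by $\epsilon$. For small $\epsilon>0$, continuous dependence keeps the new solution uniformly away from $1$. It is also at least $\epsilon e^{-2|\mu-\epsilon|L}$. The corresponding $f_\pm$ therefore lie in a fixed interval $[c,C]$ on all free segments. A path that avoids $\omega$ remains in the maximal free segment through its starting vector. The martingale property on that segment gives $h(t,\rho)\le(C/c)e^{(\mu-\epsilon)t}$. Since $h(t,\rho)=0$ for $t>0$ and $\rho$ above $\omega$, we conclude that $\mu_*<\mu$.

For $\mu=0$ we have $r(L)=\frac14\int_\gamma\kappa$. This proves (i) under the GCC. If the GCC fails, a complete geodesic avoids $\omega$, and $h\ge1$ on it, so $\mu_*\ge0$. The segment in (ii) is $\mu$-critical for small $\mu>0$, by continuous dependence. For (iii), choose a subsegment of positive length on which $k\ge k_0>0$. For $\mu<0$, the length that $r$ needs to reach $1$ is at most $\int_0^1(k_0+2|\mu|r(1-r))^{-1}dr$. This tends to $0$ as $\mu\to-\infty$.
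\end{proof}

\begin{lemma}[Integrals of $h$]\label{int}
For $T\ge1$ we have $\sup_\rho\int_0^Th(t,\rho)dt\ge ce^{\mu_*T}$. If $\sup_\rho\int_0^\infty e^{-\mu t}h(t,\rho)dt<\infty$, then $\mu>\mu_*$.
\end{lemma}
\begin{proof}
Since $h(t+r)=\mathcal S_th(r)\le e^{2r\|k\|_\infty}h(t)$, we have, pointwise on $SX$,
\begin{equation}\label{step}
h(t+1)\le C\int_t^{t+1}h(r)\,dr .
\end{equation}
Together with $\|h(T)\|_\infty\ge e^{\mu_*T}$, this gives the first claim. For the second, put $\Psi(t)=\int_t^\infty e^{-\mu r}h(r)dr$ and suppose that $\Psi(0)\le C_0$, with $C_0>0$. At each point of $SX$ and for almost every $t$,
\[
\Psi(t)=e^{-\mu t}\mathcal S_t\Psi(0)\le C_0e^{-\mu t}h(t)=-C_0\Psi'(t).
\]
Hence $\Psi(t)\le C_0e^{-t/C_0}$, and \eqref{step} yields $\mu_*\le\mu-1/C_0$.
\end{proof}

\subsection{The Symbol of the Riccati Operator}

\begin{theorem}[Kinetic Riccati Equation]\label{symbol}
Suppose that the coefficients $Y(s),Z,M(s)$ of \eqref{op} belong to $\fA$, and that
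\[
Y(s)^\natural\sim\mathsf y(s),\qquad Z^\natural\sim\mathsf z,\qquad M(s)^\natural\sim\mathsf m(s),\qquad P(0)\sim f_0,
\]
with real symbols. Then $P$ is norm continuous and $P(s)\sim f(s)$, where
\begin{equation}\label{kin}
f(s)=f_0\circ\varphi_s+\int_0^s\big[k(f+\check f)+2\mathsf yf-\mathsf zf^2+\mathsf m\big](r)\circ\varphi_{s-r}\,dr .
\end{equation}
Moreover, with $e_t=\exp\int_0^t[2k+2\mathsf y-\mathsf zf](s-r,\rho_r)\,dr$,
\begin{equation}\label{FK}
f(s,\rho)=\E_\rho\Big[e_sf_0(\rho_s)+\int_0^se_t\,\mathsf m(s-t,\rho_t)\,dt\Big].
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{calc}(iii), if $P'\sim f$, then $\mathcal R(s,P')\in\fA$ and
\begin{equation}\label{Rsym}
\mathcal R(s,P')^\natural\sim k(f+\check f)+2\mathsf yf-\mathsf zf^2+\mathsf m .
\end{equation}
Fix a bounded time interval, and let $C_0>0$ bound $\|P\|$ on it. Suppose that $P(s_0)\in\fD$. On $[s_0,s_0+\tau]$, the solution is a fixed point of
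\[
\Phi(P')(s)=\alpha_s\Big[\alpha_{-s_0}P(s_0)+\int_{s_0}^s\alpha_{-r}\mathcal R(r,P'(r))\,dr\Big].
\]
For small $\tau$, independent of $s_0$, this map is a contraction on the strongly continuous functions bounded by $2C_0$.

Let $P'$ be norm continuous with values in $\fD$. By \eqref{Rsym} and Lemma \ref{calc}(i)--(ii), the bracket lies in $\fD$. It is Lipschitz in $s$, so $\Phi(P')$ is again norm continuous with values in $\fD$. The iterates of $\Phi$ starting from $0$ converge uniformly to $P$, which therefore has the same property. Finitely many steps cover the interval. Taking symbols in \eqref{mild}, again by Lemma \ref{calc}(i)--(ii), gives \eqref{kin}.

By \eqref{kin}, the function $t\mapsto f(s-t,\varphi_t\rho)$ is continuously differentiable. Between jumps, the process
\[
e_tf(s-t,\rho_t)+\int_0^te_r\,\mathsf m(s-r,\rho_r)\,dr
\]
has the derivative $e_tk(f-\check f)$. Its jumps have the compensator $e_tk(\check f-f)\,dt$. It is thus a bounded martingale on $[0,s]$, which proves \eqref{FK}.
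\end{proof}

The theorem applies to $\Pi_\mu$ with $\mathsf y=-\mu/2$, $\mathsf z=b^2/2$ and $\mathsf m=1$. If $\mathcal X$ is the geodesic vector field, its symbol $\pi_\mu$ solves
\[
\partial_s\pi_\mu=\mathcal X\pi_\mu+\frac\kappa4(\pi_\mu+\check\pi_\mu)-\mu\pi_\mu-\frac{b^2}2\pi_\mu^2+1,\qquad\pi_\mu(0)=0,
\]
in the sense of \eqref{kin}. The quadratic term vanishes outside $\omega$. Keeping in \eqref{FK} only the paths that avoid $\omega$ up to time $t$, we find
\begin{equation}\label{lower}
\|\Pi_\mu(T)\|\ge\pi_\mu(T,\rho)\ge\int_0^Te^{-\mu t}h(t,\rho)\,dt,\qquad\rho\in SX .
\end{equation}

\subsection{The Optimal Rate}

\begin{theorem}[Optimal Rate]\label{main}
Let $\mu\in\mathbb R$.
\begin{itemize}
\item[(i)] If $\mu$ is attainable, then $\mu>\mu_*$.
\item[(ii)] If $\mu>\mu_*$, there is $\ell_*<\infty$, independent of $B_0$, such that $\mu$ is attainable whenever the closure of the range of $\mathcal B$ contains $\sQ_{\ell_*}L^2$.
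\item[(iii)] Under A\ref{A2}, the attainable rates are exactly the $\mu>\mu_*$. In particular, \eqref{wave} is then mean-square stabilizable if and only if the SGCC holds, and
\[
\lim_{T\to\infty}T^{-1}\log\|\Pi(T)\|=\max(\mu_*,0).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from \eqref{lower} and Lemma \ref{int}. We prove (ii) in four steps. The first three concern a reference model with $K=0$.

\emph{Step 1: a Lyapunov operator modulo compact operators.}
Choose $t_0>0$ with $e^{-\mu t_0}\|h(t_0)\|_\infty<\frac12$. Let $P$ solve \eqref{op} with
\[
Y=-n\jmath b^2\jmath^*-\mu/2,\qquad Z=M=0,\qquad P(0)=I .
\]
This corresponds to the damping force $-nb^2\dot w$. By Theorem \ref{symbol}, $P(t_0)\sim e^{-\mu t_0}h_n$, where
\[
h_n(\rho)=\E_\rho\exp\int_0^{t_0}(2k-nb^2)(\rho_r)\,dr .
\]
The $h_n$ are continuous and decrease to $h(t_0)$ on the compact space $SX$, so $\|h_n\|_\infty\to\|h(t_0)\|_\infty$. Fix $n$ with $e^{-\mu t_0}\|h_n\|_\infty\le\frac12$. The positive part $\mathcal K$ of $P(t_0)-\frac12I$ then has symbol zero, so it is compact.

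Let $\bar P=\int_0^{t_0}P(s)ds\in\fD$. By \eqref{lyap} and Jensen's inequality, $\ip{P(s)\xi}\xi\ge|e^{s(A_0+Y)}\xi|^2$. As $A_0+Y$ generates a group, $\bar P\ge cI$. Integrating \eqref{op} gives, for $x\in\mathcal D(A_0)$,
\[
2\ip{\bar Px}{(A_0+Y)x}+\sum_j\ip{\bar PD_jx}{D_jx}=\ip{(P(t_0)-I)x}x\le-\tfrac12|x|^2+\ip{\mathcal Kx}x .
\]

\emph{Step 2: removal of the compact term.}
Put $\mathcal K'=\frac12\sQ_{\ell_0}\bar P^{-1}\mathcal K$ and $A'=A_0+Y-\mathcal K'$. Since $\mathcal K$ is compact, we may fix $\ell_0$ with $\|2\bar P\mathcal K'-\mathcal K\|\le\frac18$. By Lemma \ref{calc}(iv), for all large $\ell$,
\begin{equation}\label{strict}
2\ip{\bar Px}{A'x}+\sum_j\ip{\bar P\chi_\ell D_jx}{\chi_\ell D_jx}\le-\tfrac14|x|^2 .
\end{equation}
In particular $\|e^{tA'}\|$ decays exponentially. The operator $\mathcal K'$ is compact, and the self-adjoint operators $\chi_\ell$ tend strongly to zero. Dominated convergence gives
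\begin{equation}\label{leak}
\theta_\ell:=\int_0^\infty\|\mathcal K'e^{tA'}\chi_\ell\|^2dt\longrightarrow0\qquad(\ell\to\infty).
\end{equation}

\emph{Step 3: construction of a control.}
The terms removed in Step 2 are passed to two finite-dimensional systems. On each space $\sQ_\ell H$ define
\[
L_\nu(\Lambda w,\dot w)=(\Lambda^2-\nu^2)w-2\nu\dot w,\qquad A^{(\nu)}=A_0+\jmath L_\nu-\mu/2 .
\]
Under $A_0+\jmath L_\nu$, every mode solves $\ddot w+2\nu\dot w+\nu^2w=0$. Fix $\nu_0>|\mu|$, so that $A^{(\nu_0)}$ is stable. The solution with $w(0)=0$ and $\dot w(0)=1$ is $te^{-\nu t}$. Hence, for fixed $\ell$,
\begin{equation}\label{cheap}
\theta_{\ell,\nu}:=\int_0^\infty\|e^{tA^{(\nu)}}\jmath\sQ_{2\ell}\|^2dt\longrightarrow0\qquad(\nu\to\infty).
\end{equation}
For $\ell\ge\ell_0$ consider the linear system
\begin{align*}
dz&=A'z\,dt+\sum_j\chi_\ell D_jx\,d\beta_j,&z(0)&=\xi,\\
dy_1&=(A^{(\nu_0)}y_1+\mathcal K'z)\,dt,&y_1(0)&=0,\\
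dy_2&=A^{(\nu)}y_2\,dt+\sum_j(I-\chi_\ell)D_jx\,d\beta_j,&y_2(0)&=0,
\end{align*}
where $x=z+y_1+y_2$. The process $y_1$ takes values in $\sQ_{\ell_0}H$, and $y_2$ in $\sQ_{2\ell}H$. Adding the equations gives
\[
dx=\big((A_0-\mu/2)x+\jmath(bu^1+\sQ_{2\ell}u^0)\big)dt+\sum_jD_jx\,d\beta_j,
\]
with $u^1=-nb\,\jmath^*z$ and $u^0=L_{\nu_0}y_1+L_\nu y_2$. Thus $x$ is a controlled trajectory of the reference model with $B_0=\sQ_{2\ell}$.

In the next three estimates $C$ is independent of $\nu$ and of the large parameter $\ell$. Apply It\^o's formula to $\ip{\bar Pz}z$, and use \eqref{strict} and Young's inequality. This gives
\[
\nT z^2+\nT x^2\le C\big(|\xi|^2+\nT{y_1}^2+\nT{y_2}^2\big).
\]
The stability of $A^{(\nu_0)}$ on $\sQ_{\ell_0}H$, the mild formula for $z$ and the It\^o isometry give
\[
\nT{y_1}^2\le C\nT{\mathcal K'z}^2\le C|\xi|^2+C\theta_\ell\nT x^2 .
\]
Since $(I-\chi_\ell)D_jx\in\jmath\sQ_{2\ell}L^2$, the It\^o isometry also gives $\nT{y_2}^2\le C\theta_{\ell,\nu}\nT x^2$. By \eqref{leak} and \eqref{cheap}, we may fix first $\ell$ and then $\nu$ so that the terms in $\nT x^2$ are absorbed. The norms of $z,y_1,y_2$, and hence those of $x$ and $u$, are then at most $C|\xi|$. So $\mu$ is attainable in the reference model.

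\emph{Step 4: the original model.}
Let $\tilde\Pi$ be the bounded Riccati operator of the reference model. Its feedback exerts the force $-(b^2+\sQ_{2\ell})\jmath^*\tilde\Pi x$. By Lemma \ref{closed}, there is $\epsilon>0$ such that the bound $\nT x\le C|\xi|$ survives the addition of any drift $f$ with $|f|\le\epsilon|x|$. Choose $\ell_*\ge2\ell$ with $\|(I-\sQ_{\ell_*})K\|\le\epsilon/2$.

If the closure of the range of $\mathcal B$ contains $\sQ_{\ell_*}L^2$, there are bounded operators $R:L^2\to U$ that make $\|\mathcal BR-\sQ_{\ell_*}\|$ arbitrarily small. Use the feedback
\[
u=-(b\,\jmath^*\tilde\Pi x,\,0)-R\big(\sQ_{2\ell}\jmath^*\tilde\Pi x+Kx\big).
\]
The total force $Kx+\mathcal Bu$ differs from the reference force by
\[
(I-\sQ_{\ell_*})Kx+(\sQ_{\ell_*}-\mathcal BR)\big(\sQ_{2\ell}\jmath^*\tilde\Pi x+Kx\big).
\]
For a suitable $R$ this has norm at most $\epsilon|x|$. Then $\nT x+\nT u\le C|\xi|$, which proves (ii).

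The first two claims of (iii) follow from (i), (ii) and Proposition \ref{geom}(i). For $\mu>\max(\mu_*,0)$ we have
\begin{equation}\label{upper}
\|\Pi(T)\|\le e^{\mu T}\|\Pi_\mu(T)\|\le C_\mu e^{\mu T}.
\end{equation}
On the other hand, $\|\Pi(T)\|$ is positive and nondecreasing for $T>0$. It is at least $ce^{\mu_*T}$ for $T\ge1$, by \eqref{lower} and Lemma \ref{int}. This gives the limit.
\end{proof}

\begin{remark}[No Null Controllability]
Suppose that $\int_\gamma\kappa>0$ for some free segment. Then $\mu_*>-\infty$, so not every rate is attainable. Hence there is no time in which every initial state of \eqref{wave} can be steered to zero, even under the GCC and however weak the noise.
\end{remark}

The hypothesis on low modes in Theorem \ref{main}(ii) cannot be omitted. In the next example $\kappa=0$, so the SGCC holds when $\omega$ is the complement of a small closed ball.

\begin{proposition}[Low-Frequency Obstruction]\label{low}
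Let $V=-1$ and $B_0=0$. Let the only noise term be $\nu a^2w\,d\beta$, where $a\in C(X)$ is not identically zero and its support has positive distance from $\omega$. For large $\nu$, equation \eqref{wave} is not mean-square stabilizable.
\end{proposition}
\begin{proof}
Take $\tau>0$ smaller than that distance and start from $w=1$, $\dot w=0$. Put $z=aw$ and $G_s=a\Lambda^{-1}\sin(s\Lambda)a$. By finite speed of propagation, $a\Lambda^{-1}\sin(s\Lambda)b=0$ for $0\le s\le\tau$. For any control, therefore,
\[
z(t)=z_0(t)+\nu\int_{(t-\tau)^+}^tG_{t-r}z(r)\,d\beta(r),
\]
where $z_0(t)$ is known at time $(t-\tau)^+$ and equals $a\cos t$ for $t\le\tau$. Suppose that the cost on $[0,\infty)$ is finite. Then $\Xi=\int_0^\infty\E[z\otimes z]\,dt$ is of trace class, and the It\^o isometry gives
\[
\Xi\ge c\,a\otimes a+\nu^2\mathcal N(\Xi),\qquad\mathcal N(\Xi)=\int_0^\tau G_s\Xi G_s\,ds .
\]
Since $\mathcal N$ preserves positivity, $\Xi\ge c\,\nu^{2n}\mathcal N^n(a\otimes a)$ for every $n$. The map $\mathcal N$ is self-adjoint on the Hilbert--Schmidt operators, so the Hilbert--Schmidt norms of $\mathcal N^n(a\otimes a)$ are log-convex in $n$. Also $\mathcal N(a\otimes a)\ne0$, because $G_sa/s\to a^3$ as $s\to0$. These norms are thus at least $c\theta^n$, for some $\theta>0$ independent of $\nu$. This contradicts $\operatorname{tr}\Xi<\infty$ when $\nu^2\theta>1$.
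\end{proof}

\section{LQ Mean Field Games of Stochastic Waves}\label{sec4}

\subsection{$N$-Player Game}

Let $x^{(N)}=\frac1N\sum_ix_i$. Agent $i$ has the dynamics and the cost
\begin{gather}
dx_i=(Ax_i+Bu_i+F_1x^{(N)})\,dt+\sum_j(D_jx_i+F_{2,j}x^{(N)}+\sigma_j)\,d\beta^i_j,\qquad x_i(0)=\xi_i,\label{dyn}\\
J_i^{[N]}=\E\int_0^T\big(|x_i-\hF x^{(N)}|^2+|u_i|^2\big)dt .\label{cost}
\end{gather}
This is the model of \cite{LF}, with the noise written as a series. In the notation used there, $E=0$, $M=I$ and $G=0$. The $\beta^i_j$ are independent. The $\xi_i$ are i.i.d., square integrable and independent of the noise. A deviating agent may use the filtration generated by all initial states and noises.

\begin{assumption}\label{A3}
The operators $F_1,F_{2,j},\hF$ are bounded on $H$, and
\[
\|F\|^2:=\|F_1\|^2+\sum_j\|F_{2,j}\|^2<\infty,\qquad|\sigma|^2:=\sum_j|\sigma_j|^2<\infty .
\]
For some $\eta\in(0,1]$ we have $\ip{\hF y}y\le(1-\eta)|y|^2$ for all $y\in H$.
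\end{assumption}

The operator $\hF$ need not be small or symmetric, and none of the couplings needs to have a symbol.

\subsection{Limiting Game and Nash Equilibrium}

In the limiting game, $x^{(N)}$ is replaced in \eqref{dyn}--\eqref{cost} by a deterministic $\bar x\in C([0,T];H)$. The unique best response has the form
\begin{equation}\label{fb}
u_i(t)=-B^*\big(\Pi(T-t)x_i(t)+q(T-t)\big),
\end{equation}
with a deterministic offset $q$ \cite[Section 4.2.2]{LF}. It is optimal in any filtration for which the $\beta_j^i$ remain independent Brownian motions. We call $\bar x$ an equilibrium if it is the mean of the optimal state. We then denote the optimal pair by $(u_i^\infty,x_i^\infty)$ and set $\Theta_T=\nT{u_i^\infty}^2+\nT{x_i^\infty}^2$.

\begin{theorem}[Nash Equilibrium]\label{nash}
Suppose that A\ref{A3} holds. In each of the following cases the limiting game has a unique equilibrium for every $T>0$.
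\begin{itemize}
\item[(a)] A\ref{A2} and the SGCC hold, and $\|F\|\le\delta$, where $\delta>0$ is a constant independent of $T$. Then $\Theta_T\le C(\E|\xi_1|^2+T|\sigma|^2)$.
\item[(b)] $\|F\|=|\sigma|=0$. Then $\Theta_T\le C\|\Pi(T)\|\,\E|\xi_1|^2$.
\end{itemize}
\end{theorem}
\begin{proof}
We drop the index $i$. Fix $z\in L^2(0,T;H)$ and substitute it for $x^{(N)}$ in the dynamics only. The admissible pairs $(u,x)$ form a closed affine space. Its direction $\mathcal V$ consists of the pairs $(v,y)$ with
\[
dy=(Ay+Bv)dt+\sum_jD_jy\,d\beta_j,\qquad y(0)=0 .
\]
By convexity, an admissible pair is optimal for the target $\hF\,\E x$ if and only if
\begin{equation}\label{foc}
(u,v)_T+(x-\hF\,\E x,y)_T=0\qquad\text{for all }(v,y)\in\mathcal V .
\end{equation}
The bilinear form in \eqref{foc} has norm at most $1+\|\hF\|$. By A\ref{A3} it is coercive with constant $\eta$ on all pairs of processes. The Lax--Milgram theorem gives a unique solution. Testing \eqref{foc} with $(u-u',x-x')$, for any admissible pair $(u',x')$, gives
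\begin{equation}\label{cea}
\nT u^2+\nT x^2\le\eta^{-2}(1+\|\hF\|)^2\big(\nT{u'}^2+\nT{x'}^2\big).
\end{equation}
Take $u'=-B^*\Pi x'$. In case (b), $z$ plays no role and \eqref{square} completes the proof. In case (a), $\Pi$ is bounded by Theorem \ref{main}. Lemma \ref{closed} bounds the right side of \eqref{cea} by
\[
C\big(\E|\xi|^2+T|\sigma|^2+\|F\|^2\nT z^2\big).
\]
With $\xi=0$ and $\sigma=0$, this shows that the linear part of the affine map $z\mapsto\E x$ has norm at most $C\|F\|$. For small $\delta$ this is at most $\frac12$. The fixed points are exactly the equilibria, and the bound on $\Theta_T$ follows.
\end{proof}

\subsection{$\epsilon$-Nash Equilibrium}

Now let all $N$ agents use the feedback \eqref{fb} associated with the equilibrium. Let $\epsilon_N$ be the supremum of the cost reduction that one agent can obtain by deviating while the others keep this feedback.

\begin{theorem}[$\epsilon$-Nash Equilibrium]\label{eps}
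In both cases of Theorem \ref{nash}, after decreasing $\delta$ if necessary,
\[
\nT{x^{(N)}-\bar x}^2+\epsilon_N\le C\,\Theta_T/N\qquad\text{for all $T$ and $N$.}
\]
In case (a) the right side is at most $C(\E|\xi_1|^2+T|\sigma|^2)/N$.
\end{theorem}
\begin{proof}
For an adapted process $\zeta$, let $\mathcal G_i\zeta$ be the solution of
\[
dz=\big((A-BB^*\Pi)z+F_1\zeta\big)dt+\sum_j(D_jz+F_{2,j}\zeta)\,d\beta_j^i,\qquad z(0)=0 .
\]
In case (a), Lemma \ref{closed} allows us to choose $\delta$ so that
\begin{equation}\label{gain}
\nT{\mathcal G_i\zeta}+\nT{B^*\Pi\mathcal G_i\zeta}\le\tfrac12\nT\zeta .
\end{equation}
In case (b), $\mathcal G_i=0$ and \eqref{gain} is trivial.

Put $\bar e=x^{(N)}-\bar x$. Then $x_i-x_i^\infty=\mathcal G_i\bar e$. The $x_i^\infty$ are i.i.d.\ with mean $\bar x$, so $\nT{\bar e}\le(\Theta_T/N)^{1/2}+\frac12\nT{\bar e}$. Therefore
\begin{equation}\label{chaos}
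\nT{\bar e}+\nT{x_i-x_i^\infty}+\nT{u_i-u_i^\infty}\le3(\Theta_T/N)^{1/2}.
\end{equation}

Suppose that agent $1$ replaces the process $u_1$ by $u_1+v$. Let $y$ and $\zeta$ be the resulting changes in $x_1$ and $x^{(N)}$. The state of agent $i\ge2$ changes by $\mathcal G_i\zeta$, so \eqref{gain} gives $\nT\zeta\le2\nT y/N$. The cost of agent $1$ changes by
\[
\nT v^2+\nT{y-\hF\zeta}^2+2I_1,\qquad I_1=(u_1,v)_T+(x_1-\hF x^{(N)},y-\hF\zeta)_T .
\]
The pair $(v+B^*\Pi\mathcal G_1\zeta,\ y-\mathcal G_1\zeta)$ belongs to $\mathcal V$, taken in the full filtration. Subtracting \eqref{foc} for this pair, we get
\begin{align*}
I_1={}&(u_1-u_1^\infty,v)_T+(x_1-x_1^\infty-\hF\bar e,\ y-\hF\zeta)_T\\
&-(u_1^\infty,B^*\Pi\mathcal G_1\zeta)_T+(x_1^\infty-\hF\bar x,\ \mathcal G_1\zeta-\hF\zeta)_T .
\end{align*}
By \eqref{gain} and \eqref{chaos}, $|I_1|\le C(\Theta_T/N)^{1/2}(\nT v+\nT y)$. If $N\ge4\|\hF\|$, then $\nT{y-\hF\zeta}\ge\frac12\nT y$, and Young's inequality bounds the gain by $C\Theta_T/N$. For the finitely many smaller $N$, the gain is at most $J_1^{[N]}\le C\Theta_T$.
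\end{proof}

We turn to the converse. In case (b), let $\mathcal E_N(T)$ and $\epsilon_N(T)$ be the suprema of $\nT{x^{(N)}-\bar x}^2$ and of $\epsilon_N$ over initial laws with $\E|\xi_1|^2\le1$. Both are absolute errors, not errors relative to the cost.

\begin{theorem}[Breakdown Horizon]\label{break}
Suppose that A\ref{A3} holds and $\|F\|=|\sigma|=0$.
\begin{itemize}
\item[(i)] If the SGCC fails, then $\mathcal E_N(T)\to\infty$ as $T\to\infty$, for every $N$. Thus, under A\ref{A2}, $\sup_{N,T}N\mathcal E_N(T)<\infty$ if and only if the SGCC holds.
\item[(ii)] Suppose that A\ref{A2} holds and $\mu_*>0$. For every $\mu>\mu_*$, all $N\ge2$ and all large $T$,
\[
c\,e^{\mu_*T}\le N\mathcal E_N(T)\le C_\mu e^{\mu T}.
\]
If also the GCC holds and $\hF=\lambda I$ with $\lambda\ne0$, the same bounds hold for $N\epsilon_N(T)$.
\end{itemize}
In the setting of (ii), along $T=\vartheta\log N$ these errors tend to $0$ if $0<\vartheta<1/\mu_*$, and to $\infty$ if $\vartheta>1/\mu_*$.
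\end{theorem}
\begin{proof}
The upper bounds follow from Theorems \ref{nash} and \ref{eps} and from \eqref{upper}. For the lower bounds, fix a unit vector $\xi$ and let $\xi_i=\pm\xi$ with equal probabilities. The equilibrium is $\bar x=0$, with $q=0$. The states are independent and centered, and
\[
dx_i=(A_0+Y(T-t))x_i\,dt+\sum_jD_jx_i\,d\beta^i_j,\qquad Y(s)=\jmath K-BB^*\Pi(s).
\]
By Theorem \ref{symbol} and Lemma \ref{calc}(iii), $Y$ is norm continuous with values in $\fA$, and $Y^\natural\sim-\frac12b^2\pi_0$. This symbol vanishes outside $\omega$. Let $W_M$ solve \eqref{op} with this $Y$, with $Z=0$, source $M$ and initial value $0$.

By \eqref{lyap}, $N\nT{x^{(N)}}^2=\ip{W_I(T)\xi}\xi$. Taking the supremum over $\xi$ and using \eqref{FK}, we obtain
\[
N\mathcal E_N(T)\ge\|W_I(T)\|\ge\sup_\rho\int_0^Th(t,\rho)\,dt .
\]
Lemma \ref{int} and Proposition \ref{geom}(i) now give (i) and the lower bound on $\mathcal E_N(T)$ in (ii).

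It remains to exhibit a profitable deviation. Let $\Gamma$ be defined as $W_I$ is, with the same $Y$, but with the sum over $j$ deleted from \eqref{op}. Theorem \ref{symbol}, applied with zero noise coefficients, gives $\Gamma(s)\sim\mathsf g(s)$, and $\mathsf g(s)>0$ for $s>0$. Put $m=\frac1N\sum_{i\ge2}x_i$ and $z=B^*\Gamma(T-t)m$. For $\tau\in\mathbb R$ let
\[
dy=\big((A-BB^*\Pi)y+\tau Bz\big)dt+\sum_jD_jy\,d\beta_j^1,\qquad y(0)=0 .
\]
Agent $1$ adds $v=\tau z-B^*\Pi y$ to its control, which adds $y$ to its state. By \eqref{square}, $\nT v^2+\nT y^2=\tau^2\nT z^2$. The processes $m$ and $y$ are driven by independent Brownian motions, so It\^o's formula for $\ip{\Gamma(T-t)m}y$ gives $(m,y)_T=\tau\nT z^2$. Moreover, $(u_1,x_1)$ is odd in the sign of $\xi_1$, and $(v,y)$ does not depend on that sign. Hence $(u_1,v)_T=(x_1,y)_T=0$.

Write $x_1-\lambda x^{(N)}=\theta x_1-\lambda m$, where $\theta=1-\lambda/N\ge\frac12$. The cost changes by
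\[
\nT v^2+\theta^2\nT y^2-2\lambda\theta(m,y)_T\le\big(\max(1,\theta^2)\tau^2-2\lambda\theta\tau\big)\nT z^2 .
\]
The best choice of $\tau$ gains at least $\frac14\lambda^2\nT z^2$. By independence and \eqref{lyap},
\[
\nT z^2=\frac{N-1}{N^2}\ip{W_M(T)\xi}\xi,\qquad M=\Gamma BB^*\Gamma,\qquad M^\natural\sim\tfrac12b^2\mathsf g^2 .
\]
Let $f$ be the symbol of $W_M$. By the GCC there is $T_0$ such that every geodesic enters $\omega$ before time $T_0$. With positive probability $\rho_t$ does not reverse before $T_0$. Thus \eqref{FK} gives $f(T_0)>0$ everywhere, and $f(T_0)\ge c$ by continuity. Applying \eqref{FK} from the initial time $T_0$ yields $f(T)\ge c\,h(T-T_0)$. Hence $\|W_M(T)\|\ge ce^{\mu_*T}$ for $T\ge T_0$, which completes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec5}

We end with a model in which $\mu_*$ is explicit, and with an extension to noise that multiplies the gradient.

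\subsection{A Toy Model}

Let the noise in \eqref{wave} be $\nu\dot w\,d\beta$, with a constant $\nu\ne0$. Suppose that the GCC holds and that the longest free segment has length $L>0$. Separating variables in \eqref{rod} and using Proposition \ref{geom}, we find that $\mu_*$ is the unique solution in $(-\infty,\nu^2/2)$ of
\[
\int_0^1\frac{dr}{\nu^2/4-2\mu_*r(1-r)}=L .
\]
In particular, $\mu_*$ has the sign of $\nu^2L-4$.

For instance, let $X$ be the unit sphere in $\mathbb R^3$, and let $b$ vanish exactly on a closed arc of the equator of length $L\in(0,2\pi)$. Then A\ref{A2} holds with $B_0=0$, so no auxiliary actuator is needed. Take $\|F\|=|\sigma|=0$ and $\hF=\lambda I$ with $0<\lambda<1$. If $\nu^2L<4$, the strategies \eqref{fb} form an $O(1/N)$-Nash equilibrium uniformly in $T$. If $\nu^2L>4$, their worst-case Nash error is $e^{(\mu_*+o(1))T}/N$. This happens although the control acts almost everywhere and the GCC holds.

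\subsection{A Slight Generalization}

Add $\ip{V_j}{\nabla w}$ to the $j$th noise coefficient in \eqref{wave}, where the $V_j$ are continuous vector fields with $\sum_j\|V_j\|_\infty^2<\infty$. The symbol of $\jmath^*D_j$ becomes the row $(i\ip{V_j}v,\ d_j)$. The range of $\sP_\pm$ is spanned by $(1,\pm i)$, so Lemma \ref{calc}(iii) holds with $k=\kappa/4$ and
\[
\kappa(p,v)=\sum_j\big(d_j(p)-\ip{V_j(p)}v\big)^2 .
\]
Define $\mu_*$ by \eqref{mustar} with this $\kappa$. The proofs of Theorems \ref{symbol} and \ref{main} and of Section \ref{sec4} are unchanged, with the condition $\mu_*<0$ in place of the SGCC. In Proposition \ref{geom}, put $k_\pm=k(\gamma,\pm\dot\gamma)$ and replace the equations for $r$ and $\Sigma$ by
\[
r'=k_-(1-r)+k_+r-2\mu r(1-r),\qquad\Sigma'/\Sigma=k_--k_++\mu(1-2r).
\]
Then $\pm f_\pm'+k_\pm(f_++f_-)=\mu f_\pm$, and the same martingale argument characterizes $\mu_*$ under the GCC. If $\sum_jd_jV_j=0$, then $k_+=k_-$, and $\mu_*<0$ is again equivalent to the SGCC with the constant $4$.

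\end{document}
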